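# The Plain Primal-Dual Dynamics of GANs Is Accelerated

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial models are usually trained by letting the two players take projected gradient steps in turn. For nonconvex, strongly concave problems, the known global guarantees for this iteration grow at least linearly in the condition number $\kappa$, while accelerated methods need only $\sqrt\kappa$. We show that the plain iteration is itself accelerated. When the coupling is linear in the dual variable and the dual regularizer has condition number $\chi$, constant stepsizes bring the squared stationarity residual below $\epsilon$ in $\mathcal O((\chi+\sqrt\kappa)/\epsilon)$ iterations. The result allows arbitrary convex constraints and uses no momentum, extrapolation or inner loop. Our stepsize conditions are necessary up to absolute constants, and for $\chi=\mathcal O(\sqrt\kappa)$ the rate is optimal among zero-respecting first-order methods. For bounded $\chi$, the same rate holds with nonlinear coupling.

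## 1 Introduction

A generative adversarial network (GAN) learns a distribution through a game between a generator and a discriminator (Goodfellow et al., 2014). The simplest way to play this game is to alternate gradient steps. How much speed is lost by using so simple a rule?

Anonymous (n.d.) studied this rule for

$$\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\ f(X,Y)=h(X)+\langle g(X),Y\rangle-l(Y),\tag{1}$$

where $h,g$ may be nonconvex and $l$ is $\gamma$-strongly convex. Their main theorem gives a squared proximal gradient below $\epsilon$ after $\mathcal O(1/\epsilon)$ iterations. Let $L$ be the smoothness constant in $X$, let $L_g$ be the Lipschitz constant of $g$, and put $\kappa=L_g^2/(L\gamma)$. Their condition (12) keeps the primal stepsize below $1/(2\kappa L)$, which forces a factor of at least $\kappa$ in the iteration count.

We remove this restriction without changing the algorithm. There are three contributions. 1) We prove global convergence with primal steps up to order $\sqrt\kappa$ times longer, which reduces the factor $\kappa$ to $\sqrt\kappa$ when $l$ is well conditioned. 2) We extend this result to nonlinear coupling. 3) We give matching lower bounds for (1), and show that simultaneous updates cannot improve on $\kappa$.

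Earlier work falls into three groups. The first analyzes gradient descent-ascent globally on nonconvex, strongly concave problems (Lin et al., 2020a; Yang et al., 2022; Boţ & Böhm, 2023; Tapia-Riera et al., 2026). The last of these has the widest stepsize range we know of. All of them keep the primal stepsize at order $1/(\kappa L)$ or below, as gradient descent on $\max_Y f$ would. Li et al. (2022) determine the stepsize ratio needed for local convergence.

The second group changes the algorithm. Proximal point schemes with accelerated inner solvers attain $\sqrt\kappa$ up to logarithms (Lin et al., 2020b; Zhang et al., 2021), and this order cannot be improved (Zhang et al., 2021; Li et al., 2021). Recent work gives sharp oracle bounds (Wu et al., 2026) and a single-loop method of optimal leading order (Zhang et al., 2026). The order $\sqrt\kappa$ is thus known for purpose-built methods. What is new here is that the unmodified iteration attains it.

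The third group studies the benefit of alternation in convex-concave games. Bailey et al. (2020) found a conserved energy for unconstrained bilinear games, and Nan et al. (2025) study constrained ones. For strongly convex, strongly concave problems, Zhang et al. (2022) prove near-optimal local rates and Lee et al. (2024) prove a global advantage over simultaneous updates. These are the closest precedents for the effect we establish, but they do not give global rates without convexity.

Our proof borrows two ideas. Balancing the objective against the squared length of the steps is the approach of Anonymous (n.d.), and in continuous time it goes back to Brayton & Moser (1964). Summing subgradient inequalities between distant iterates is the multiplier method of Zames & Falb (1968), brought to optimization by Lessard et al. (2016). We construct a multiplier that cancels the coupling exactly on a band of low frequencies, and we control the errors caused by nonconvexity.

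Section 2 sets up the problem and Section 3 states the convergence result. Section 4 gives the lower bounds. All proofs are in the appendix.

## 2 Generative adversarial networks and min-max problems

### 2.1 GANs

Suppose the discriminator is a linear combination of fixed features with coefficients $Y$. Let $g(X)$ be the difference between the mean features of real and generated data. With the penalty $l(Y)=\lambda\|Y\|^2$, the GAN has the form (1). Robust multi-task learning has the same form, with $g$ listing the task losses and $Y$ weighting them. Both models are discussed by Anonymous (n.d.). In the first, $l$ has condition number one for every $\lambda>0$.

### 2.2 Nonconvex min-max problems

We consider the slightly more general problem

$$\min_X\max_Y\ F(X,Y)\triangleq p(X)+f(X,Y)-q(Y),\tag{2}$$

where $p,q$ are proper closed convex functions on Euclidean spaces, with domains $\mathcal X,\mathcal Y$. Indicator functions give (1). Put $\Phi(X)=\max_YF(X,Y)$ and assume $\Phi^*=\inf\Phi>-\infty$. We work in either of two settings.

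**(A) Linear coupling.** The function $f$ is as in (1), with $h,g$ differentiable and $\|\nabla g\|\le L_g$ on $\mathcal X$. The function $l$ is $\gamma$-strongly convex with $L_Y$-Lipschitz gradient on the whole space. For every dual iterate $Y$, the map $\nabla_Xf(\cdot,Y)$ is $L$-Lipschitz on $\mathcal X$.

**(B) General coupling.** On the whole space, $f$ is differentiable and $\gamma$-strongly concave in $Y$. The gradient $\nabla_Xf$ is $L$-Lipschitz in $X$ and $L_g$-Lipschitz in $Y$. The gradient $\nabla_Yf$ is $L_g$-Lipschitz in $X$ and $L_Y$-Lipschitz in $Y$.

The hypotheses of Anonymous (n.d.) imply (A). In their notation, $L_g=L_{g,1}$ and $L=L_X+\sigma_YL_{g,2}$, where $\sigma_Y$ bounds the dual iterates (Appendix A.4). Define

$$\kappa=\frac{L_g^2}{L\gamma},\qquad \chi=\frac{L_Y}{\gamma},\qquad \nu=\begin{cases}1&\text{in (A)},\\ \chi&\text{in (B)}.\end{cases}$$

When $L_g=L$, $\kappa$ is the familiar ratio $L/\gamma$.

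## 3 Algorithm and convergence analysis

### 3.1 Algorithm description

Given $\beta,\rho>0$, the primal-dual algorithm is

$$\begin{aligned}X^{r+1}&=\operatorname{prox}_{p/\beta}\big(X^r-\beta^{-1}\nabla_Xf(X^r,Y^r)\big),\\ Y^{r+1}&=\operatorname{prox}_{\rho q}\big(Y^r+\rho\nabla_Yf(X^{r+1},Y^r)\big).\end{aligned}\tag{3}$$

We start at a point where $\partial p$ and $\partial q$ are nonempty. For indicators this is any feasible point, and (3) is exactly algorithm (10) of Anonymous (n.d.).

**Remark 1 (nonsmooth regularizers).** Any closed $\gamma$-strongly convex regularizer $\tilde l$ can be split as $l=\frac\gamma2\|\cdot\|^2$ and $q=\tilde l-l$. The dual update is then a proximal step on $\tilde l$, and $\chi=1$. This covers the Kullback–Leibler regularizer on the simplex, whose gradient is not Lipschitz.

### 3.2 Convergence analysis

We measure stationarity by

$$R_X=\operatorname{dist}(0,\nabla_Xf+\partial p(X)),\qquad R_Y=\operatorname{dist}(0,\nabla_Yf-\partial q(Y)).$$

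Let $\mathcal R_r^2=R_X^2/\beta+\rho R_Y^2$ at $(X^r,Y^r)$, and let

$$\Delta=\max\{F(X^0,Y^0)-\Phi^*,0\}\le\Phi(X^0)-\Phi^*.$$

The stepsize conditions are

$$\rho\le\frac1{4L_Y},\qquad \beta\ge C_0\Big(\frac{\nu L}{\rho\gamma}+\nu^2\rho L_g^2\Big),\tag{4}$$

where $C_0$ is an absolute constant fixed in Appendix A.2. The essential feature is the term $\rho L_g^2$. Earlier analyses require the larger quantity $L_g^2/\gamma$.

To state the lemmas, write

$$A_T=\beta\sum_{r=1}^T\|X^r-X^{r-1}\|^2,\qquad B_T=\frac1\rho\sum_{r=1}^T\|Y^r-Y^{r-1}\|^2,$$

$$Q_r=\beta\|X^r-X^{r-1}\|^2+\frac1\rho\|Y^r-Y^{r-1}\|^2,\qquad U_T=\max_{1\le r\le T}\sqrt{Q_r}.$$

**Lemma 1 (Descent).** *Under (4), for every $T\ge1$ we have $\mathcal R_T^2\le4Q_T$ and*

$$A_T\le2\Delta+\mathcal R_0^2+\frac{Q_T}{\rho\gamma}+3B_T.$$

Lemma 1 bounds the primal motion by the dual motion. The main work is a bound in the opposite direction. Comparing only neighboring iterates leaves a coupling error, and absorbing that error by strong concavity is what costs $\beta\gtrsim L_g^2/\gamma$. We instead compare each iterate with the whole trajectory.

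**Lemma 2 (Energy).** *Under (4), for every $T\ge1$,*

$$\frac{Q_T}{16}+\frac{\rho\gamma}8B_T\le\frac{\rho\gamma}{48}A_T+2\mathcal R_0U_T+\frac{U_T^2}{128}.$$

Define the stepsize-free residual

$$\mathcal E=R_X^2+\frac L\gamma R_Y^2,$$

and write $\mathcal E_r$ for its value at iterate $r$. Anonymous (n.d.) use the proximal gradient

$$\nabla\mathcal L=\big(X-\operatorname{prox}_p(X-\nabla_Xf),\ Y-\operatorname{prox}_q(Y+\nabla_Yf)\big)$$

and the time $T(\epsilon)=\min\{r\ge1:\|\nabla\mathcal L(X^r,Y^r)\|^2\le\epsilon\}$. Since proximal maps are nonexpansive, $\|\nabla\mathcal L\|^2\le R_X^2+R_Y^2$.

**Theorem 1.** *In setting (A) or (B), all stepsizes satisfying (4) give*

$$\sum_{r\ge1}\mathcal R_r^2\le40\Delta+\frac{10^5\,\mathcal R_0^2}{\rho\gamma}.\tag{5}$$

*In particular, let $K=\chi+\sqrt{\nu\kappa}$, $\rho=1/(4\gamma K)$ and $\beta=5C_0\nu LK$. Then, for an absolute constant $C$,*

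$$\sum_{r\ge1}\mathcal E_r\le C\nu K(L\Delta+\mathcal E_0),\qquad T(\epsilon)\le1+C\nu K\max\Big\{1,\frac\gamma L\Big\}\frac{L\Delta+\mathcal E_0}{\epsilon}.\tag{6}$$

*The factor $\nu K$ equals $\chi+\sqrt\kappa$ in (A) and $\chi^2+\chi^{3/2}\sqrt\kappa$ in (B).*

The residual $\mathcal E$ also certifies stationarity of $\Phi$. If $\hat X$ minimizes $\Phi+L\|\cdot-X^r\|^2$, then the Moreau gradient $2L(X^r-\hat X)$ has squared norm at most $16\mathcal E_r$ (Appendix A.4).

**Remark 2 (initialization).** In (A), the dependence on $\mathcal E_0$ can be made logarithmic. Run (3) first on $f+L\|X-X^0\|^2$ and then on $f$. Appendix A.4 shows that $\mathcal E\le\epsilon$ is reached within

$$\mathcal O\Big(K\,\frac{L(\Phi(X^0)-\Phi^*)}{\epsilon}+K\log\Big(2+\frac{K\mathcal E_0}{\epsilon}\Big)\Big)$$

iterations in total.

**Remark 3 (no strong concavity).** Suppose $l=0$ in (1) and $\|Y\|\le\sigma$ on $\mathcal Y$. Introducing $l=\frac\gamma2\|Y\|^2$ with $\gamma=\sqrt\epsilon/(2\sigma)$ changes $\nabla\mathcal L$ by at most $\sqrt\epsilon/2$. Remark 2 then gives $\|\nabla\mathcal L\|^2\le\epsilon$ for the original problem in $\mathcal O(\epsilon^{-5/4})$ iterations. The alternating projection scheme of Pan et al. (2021) has the bound $\mathcal O(\epsilon^{-3/2})$.

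## 4 Worst-case examples

We test the sharpness of Theorem 1 on explicit quadratic instances of (1) with compact $\mathcal X$.

### 4.1 Effect of the stepsizes

Fix $L,L_g,L_Y,\gamma$. Call $(\beta,\rho)$ *admissible* if $\inf_r\|\nabla\mathcal L(X^r,Y^r)\|=0$ for every instance of (1) satisfying (A) with these constants and compact $\mathcal X$, and for every feasible start.

**Theorem 2.** *Let $\kappa\ge2$. Admissible stepsizes for (3) satisfy*

$$\rho<\frac2{L_Y},\qquad\beta>\frac14\max\Big\{\frac L{\rho\gamma},\ \rho L_g^2\Big\},$$

*and hence $\beta>L(\chi+\sqrt\kappa)/12$. For the simultaneous method, whose dual step uses $X^r$, admissibility requires $\beta>\kappa L$. For either method and any $0<\epsilon\le\Delta/4$, some instance with initial gap $\Delta$ and $\mathcal E_0=2\epsilon$ has $T(\epsilon)\ge\beta\Delta/(4\epsilon)$.*

Thus, in (A), condition (4) describes the admissible stepsizes up to absolute constants, and the factor $\chi+\sqrt\kappa$ is tight for (3). For bounded $\chi$, alternation alone improves $\kappa$ to $\sqrt\kappa$.

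### 4.2 Comparison with other first-order methods

A method is *zero-respecting* if its queries and its output use only coordinates in which some earlier gradient was nonzero. On the instance below, this class contains the usual momentum, extragradient and proximal point schemes started at zero.

**Theorem 3.** *Let $\kappa\ge1$ and $H\ge2800\epsilon$. There is an instance of (1), with $\mathcal X$ a box, $g$ linear, $\chi=1$ and $L(\Phi(0)-\Phi^*)+\mathcal E(0,0)\le H$, on which every zero-respecting method needs at least $\sqrt\kappa H/(1400\epsilon)$ gradient evaluations to reach $\mathcal E\le\epsilon$.*

The instance is a box-constrained variant of the chains of Carmon et al. (2021) and Zhang et al. (2021). We include it so that the upper and lower bounds use the same residual and the same initial data. It shows that (3) is optimal in (A) when $\chi=\mathcal O(\sqrt\kappa)$, and in (B) when $\chi=\mathcal O(1)$.

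## 5 Conclusion

With suitable constant stepsizes, alternating projected gradient steps attain the accelerated rate on nonconvex min-max problems whose inner problem is well conditioned. For linear coupling we have determined both the stepsize region and the complexity up to absolute constants. Our constants are large and have not been optimized, and we do not claim that the powers of $\chi$ in setting (B) are sharp. Discriminators for which the inner problem is not concave remain outside the analysis.

## References

Anonymous. Understand the dynamics of GANs via primal-dual optimization. Manuscript under double-blind review, n.d.

J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.*, 2023.

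R. Brayton and J. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.*, 1964.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II. *Math. Program.*, 2021.

I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

J. Lee, H. Cho, and C. Yun. Fundamental benefit of alternating updates in minimax optimization. *ICML*, 2024.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

H. Li, Y. Tian, J. Zhang, and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020a.

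T. Lin, C. Jin, and M. I. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020b.

T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. Preprint, 2025.

W. Pan, J. Shen, and Z. Xu. An efficient algorithm for nonconvex-linear minimax optimization problem and its application in solving weighted maximin dispersion problem. *Comput. Optim. Appl.*, 2021.

G. Tapia-Riera, C. Castera, and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.

W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

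G. Zhang, Y. Wang, L. Lessard, and R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*, 2022.

M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

## A Convergence analysis of the primal-dual algorithm

In the variables $x=\sqrt\beta X$ and $y=Y/\sqrt\rho$, both stepsizes equal one. We keep the same names for the rescaled functions. The constants $L,\gamma,L_Y,L_g$ become

$$\tau=L/\beta,\qquad\mu=\rho\gamma,\qquad M=\rho L_Y,\qquad\omega=L_g\sqrt{\rho/\beta}.$$

Condition (4) gives

$$\mu\le M\le\frac14,\qquad\tau\le\frac{\mu}{C_0\nu},\qquad\omega^2\le\frac1{C_0\nu^2}.\tag{7}$$

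We will have $C_0\ge4$, so $\tau,\omega\le\frac12$. In A.1–A.3, $|\cdot|$ is the Euclidean norm. Put $a_r=x^r-x^{r-1}$, $b_r=y^r-y^{r-1}$ and $u_r=(a_r,b_r)$, so that $Q_r=|u_r|^2$. The optimality conditions of (3) are

$$-a_r-\nabla_xf(x^{r-1},y^{r-1})\in\partial p(x^r),\qquad-b_r+\nabla_yf(x^r,y^{r-1})\in\partial q(y^r).\tag{8}$$

### A.1 Proof of Lemma 1

Let $d_r$ be the rescaled dual residual at iterate $r$. The map $y\mapsto y+\nabla_yf(x^r,y)$ is nonexpansive, so (8) gives $d_r\le|b_r|$ for $r\ge1$. Also by (8), the primal residual is at most $(1+\tau)|a_r|+\omega|b_r|$. Hence $\mathcal R_r\le2|u_r|$.

**Primal step.** Smoothness and (8) give

$$F(x^r,y^{r-1})-F(x^{r-1},y^{r-1})\le-(1-\tau/2)|a_r|^2.$$

**Dual step.** The concave function $F(x^r,\cdot)$ has a supergradient at $y^{r-1}$ of norm at most $d_{r-1}+\omega|a_r|$. Therefore

$$F(x^r,y^r)-F(x^r,y^{r-1})\le(d_{r-1}+\omega|a_r|)|b_r|.$$

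The two right sides add up to at most $-\frac12|a_r|^2+\frac34|b_r|^2+\frac12d_{r-1}^2$. Summing over $r$ gives

$$A_T\le2\big(F(x^0,y^0)-F(x^T,y^T)\big)+\mathcal R_0^2+3B_T.$$

Finally, strong concavity gives $F(x^T,y^T)\ge\Phi(x^T)-d_T^2/(2\mu)\ge\Phi^*-Q_T/(2\mu)$. ∎

### A.2 Proof of Lemma 2

#### A.2.1 The multiplier

For sequences indexed by $\mathbb Z$, write $\langle v,v'\rangle=\sum_rv_r\cdot v'_r$ and $\|v\|^2=\langle v,v\rangle$. A *filter* is a map $(Vv)_r=\sum_kV_kv_{r+k}$ whose real kernel $(V_k)$ decays faster than every power of $|k|$. Equivalently, its Fourier symbol is smooth. Filters commute, and the adjoint $V^*$ has the reversed kernel.

Let $(Sv)_r=v_{r-1}$ and $D=I-S$. Note that $D^*S=-D$. Let $w^0_{\pm1}=1$ and $w^0_k=0$ otherwise.

**Lemma 3.** *There is an absolute constant $c_1\ge1$ with the following property. For every $\theta>0$ with $\delta=c_1\theta\le\frac12$, there are filters $E,P$ and weights $w_k\ge0$, $k\ne0$, such that:*

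1. *$\sum_kkw_k=0$ and $\sum_kk^2|w_k-w_k^0|\le\delta$.*
2. *The filter $(Wv)_r=\sum_kw_k(v_r-v_{r+k})$ satisfies $W=D^*PD$, and $P-P^*S=DE^2$.*
3. *$E=E^*$, and $\|Ev\|\le\|v\|$ and $\|Ev\|\le\frac2\theta\|DEv\|$ for $v\in\ell^2$. The kernel of $D-DE$ has $\ell^1$ norm at most $\delta$.*
4. *The kernels $\alpha$ of $DE$ and $\alpha'$ of $D^2E$ each sum to zero. They satisfy $\sum_kk^2|\alpha_k|\le c_1/\theta$ and $\sum_k(1+k^2)|\alpha'_k|\le c_1$.*

*Proof.* Fix a smooth even function $\eta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $E$ have symbol $1-\eta(t/\theta)$ for $t\in[-\pi,\pi]$. This symbol lies in $[0,1]$ and vanishes for $|t|\le\theta$. Elsewhere $|1-e^{it}|\ge\theta/2$. Parseval's identity gives the two norm inequalities in item 3.

The kernels of $I-E$ and $I-E^2$ have the form $\theta\zeta(\theta k)$, where $\zeta$ is the inverse Fourier transform of $\eta$ or of $2\eta-\eta^2$. These are two fixed Schwartz functions. For $j\le3$, the $j$th differences of the kernels are therefore $\mathcal O(\theta^{j+1}(1+\theta|k|)^{-4})$. Such a difference has $\ell^1$ norm $\mathcal O(\theta^j)$ and absolute second moment $\mathcal O(\theta^{j-2})$. Taking $j=1,2$ proves items 3 and 4.

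Now set $V=-\frac12D^*D^2(I-E^2)$. This filter annihilates constant and linear sequences, so

$$V=\sum_{k\ne0}m_k(I-S^{-k}),\qquad\sum_kkm_k=0.$$

The case $j=3$ gives $\sum_kk^2|m_k|=\mathcal O(\theta)$. Some $m_k$ may be negative. To correct their signs, define

$$W=D^*D+V+\sum_{j\ge1}\big(|m_j|+|m_{-j-1}|\big)Z_j,\qquad Z_j=I+S-S^{-j}-S^{j+1}.$$

The filter $D^*D$ has weights $w^0$. The filter $Z_j$ has weight $1$ at $k=j$ and $k=-j-1$, and weight $-1$ at $k=-1$. These three weights have first moment zero, so item 1 holds for $c_1$ large enough. By construction $w_k\ge0$ for $k\ne-1$, and $w_{-1}\ge1-\delta>0$.

Since $Z_j^*S=Z_j$ and $V^*S=-V$,

$$W-W^*S=D^*D^2+2V=(D^*D)\,DE^2.$$

The symbol of $W$ is smooth and vanishes together with its derivative at $t=0$. Dividing it by $|1-e^{it}|^2$ therefore defines a filter $P$. Dividing the last identity by the same symbol proves item 2. ∎

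From now on, fix

$$\delta=\frac1{256\nu},\qquad\theta=\frac\delta{c_1},\qquad C_0=2^{22}c_1^3.$$

Then (7) implies

$$\omega\le\frac\theta8,\qquad\Big(4+\frac{c_1^2}\theta\Big)\tau\le\frac\mu{48}.\tag{9}$$

Call a sequence *stopped* if its difference has finite support. For stopped sequences $v,v'$,

$$\sum_r(Wv)_r=\sum_r(W^*v)_r=0,\qquad\langle v,Wv'\rangle=\langle Dv,PDv'\rangle,\tag{10}$$

$$\langle Dv,Wv\rangle=\tfrac12\|DE\,Dv\|^2,\qquad\sum_r|v_{r+k}-v_r|^2\le k^2\|Dv\|^2.\tag{11}$$

The first identity in (10) follows by telescoping, because $\sum_kkw_k=0$. The second is summation by parts. The identity in (11) follows from $D^*P+P^*D=D^*(P-P^*S)=D^*DE^2$, and the inequality is Cauchy–Schwarz. All sums converge absolutely because the kernels decay rapidly.

#### A.2.2 Summing the optimality conditions

Fix $T$ and freeze the trajectory outside $[0,T]$. That is, let $z_r=(x_r,y_r)$ be the iterate with index $\min\{\max\{r,0\},T\}$. Redefine $u=(a,b)=Dz$, so that $\|a\|^2=A_T$ and $\|b\|^2=B_T$. For every $r\in\mathbb Z$,

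$$e_r-a_r-\nabla_xf(x_{r-1},y_{r-1})\in\partial p(x_r),\qquad e'_r-b_r+\nabla_yf(x_r,y_{r-1})\in\partial q(y_r).\tag{12}$$

Here $(e_r,e'_r)$ is zero for $1\le r\le T$, has norm $\mathcal R_0$ for $r\le0$, and has norm $\mathcal R_T$ for $r>T$.

Apply the subgradient inequalities from (12) at $x_{r+k}$ and $y_{r+k}$, multiply by $w_k\ge0$, and sum over $r$ and $k$. The values of $p$ and $q$ cancel by (10). Using (11), we obtain

$$\tfrac12\|DEu\|^2\le\mathcal B-\sum_r\nabla_xf(x_{r-1},y_{r-1})\cdot(Wx)_r+\sum_r\nabla_yf(x_r,y_{r-1})\cdot(Wy)_r,\tag{13}$$

where $\mathcal B=\langle(e,e'),Wz\rangle$.

For the primal sum, smoothness gives

$$\begin{aligned}\nabla_xf(x_{r-1},y_{r-1})\cdot(x_r-x_{r+k})\ge{}&f(x_r,y_{r-1})-f(x_{r+k},y_{r-1})\\&-\tfrac\tau2\big(|a_r|^2+|x_{r+k}-x_{r-1}|^2\big).\end{aligned}$$

By (11) and item 1, the weighted errors total at most

$$\frac\tau2\sum_kw_k(k^2+2k+2)A_T\le\frac{3\tau}2(2+\delta)A_T\le4\tau A_T.$$

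For the dual sum, introduce the convex function

$$\Gamma_r(y)=f(x_r,y_{r-1})+\nabla_yf(x_r,y_{r-1})\cdot(y-y_{r-1})-f(x_r,y).$$

Then (13) becomes

$$\tfrac12\|DEu\|^2+\mathcal D\le\mathcal C+4\tau A_T+\mathcal B,\tag{14}$$

where

$$\mathcal D=\sum_{r,k}w_k\big[\Gamma_r(y_{r+k})-\Gamma_r(y_r)\big],$$

$$\mathcal C=\sum_{r,k}w_k\big[f(x_r,y_r)-f(x_r,y_{r+k})-f(x_r,y_{r-1})+f(x_{r+k},y_{r-1})\big].$$

We bound $\mathcal D$, $\mathcal C$ and $\mathcal B$ in turn.

#### A.2.3 The dual curvature

We claim that in both settings

$$\mathcal D\ge\frac\mu4B_T-M\|DEb\|^2.\tag{15}$$

*Setting (A).* Put $s_r=\nabla l(y_r)$. The values of $l$ in $\mathcal D$ cancel by (10). Item 2 then gives

$$\mathcal D=\langle Ss,Wy\rangle=\langle SDs,Pb\rangle=\langle s,W^*y\rangle+\langle SDs,DE^2b\rangle.$$

Using (10) once more,

$$\langle s,W^*y\rangle=\sum_{r,k}w_k\big[l(y_{r-k})-l(y_r)-s_r\cdot(y_{r-k}-y_r)\big].$$

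Every bracket is nonnegative. Keeping only $k=\pm1$, where $w_k\ge\frac12$, gives $\langle s,W^*y\rangle\ge J/2$ with $J=\langle Ds,b\rangle$.

Strong convexity gives $J\ge\mu B_T$, and cocoercivity of $\nabla l$ gives $\|Ds\|^2\le MJ$. Hence

$$|\langle SDs,DE^2b\rangle|\le\sqrt{MJ}\,\|DEb\|\le J/4+M\|DEb\|^2,$$

which proves (15).

*Setting (B).* Put $n_r=\nabla\Gamma_r(y_r)$. The function $\Gamma_r$ is $\mu$-strongly convex and $M$-smooth, and $\nabla\Gamma_r(y_{r-1})=0$. Therefore

$$\Gamma_r(y_{r+1})-\Gamma_r(y_r)\ge n_r\cdot b_{r+1}+\frac\mu2|b_{r+1}|^2,$$

$$\Gamma_r(y_{r-1})-\Gamma_r(y_r)\ge-n_r\cdot b_r+\frac{|n_r|^2}{2M}.$$

Add these inequalities and minimize over $n_r$. The weights $w^0$ contribute at least $\frac\mu2B_T-\frac M2\|Db\|^2$ to $\mathcal D$. By item 3, $\|Db\|^2\le2\|DEb\|^2+2\delta^2B_T$.

Since $0\le\Gamma_r(y)\le\frac M2|y-y_{r-1}|^2$, the contribution of $w-w^0$ has absolute value at most

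$$\frac M2\sum_k|w_k-w_k^0|\big((k+1)^2+1\big)B_T\le\frac52M\delta B_T.$$

Thus $\mathcal D\ge(\mu/2-3M\delta)B_T-M\|DEb\|^2$. In this setting $M\delta=\mu/256$, so (15) follows.

#### A.2.4 The coupling

The multiplier was designed to give the identity

$$\mathcal C=\sum_r\sum_{j,k}\alpha_j\alpha'_k\,f(x_{r+j},y_{r+k}).\tag{16}$$

Both sides are linear in the array $f(x_i,y_j)$. Because the trajectory is frozen outside $[0,T]$, this array is a finite sum of products $v_iv'_j$ of stopped scalar sequences. For one such product, the left side is

$$\langle v,Wv'\rangle-\langle Sv',Wv\rangle=\langle Dv,(P-P^*S)Dv'\rangle=\langle DEv,D^2Ev'\rangle,$$

which is the right side. This proves (16).

We have $\sum_j\alpha_j=0$ and $\sum_j\alpha_jx_{r+j}=(Ea)_r$. Taylor expansion at $x_r$ therefore gives, for every dual iterate $y$,

$$\Big|\sum_j\alpha_jf(x_{r+j},y)-\nabla_xf(x_r,y)\cdot(Ea)_r\Big|\le\frac\tau2\sum_j|\alpha_j||x_{r+j}-x_r|^2.$$

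By (11) and item 4,

$$\mathcal C\le\sum_{r,k}\alpha'_k\,\nabla_xf(x_r,y_{r+k})\cdot(Ea)_r+\frac{c_1^2\tau}{2\theta}A_T.\tag{17}$$

In (A), the sum over $k$ equals $\big(\nabla g(x_r)(Ea)_r\big)\cdot(DEb)_r$. This is at most $\omega|(Ea)_r||(DEb)_r|$.

In (B), replace $\nabla_xf(x_r,y)\cdot(Ea)_r$ by the difference quotient

$$\psi_r(y)=\theta\big[f(x_r+\theta^{-1}(Ea)_r,\,y)-f(x_r,y)\big].$$

Each replacement has error at most $\tau|(Ea)_r|^2/(2\theta)$, so the total error in (17) is at most $c_1\tau A_T/(2\theta)$. The gradient of $\psi_r$ has norm at most $\omega|(Ea)_r|$ and is $2M\theta$-Lipschitz. Expanding at $y_r$ gives

$$\sum_k\alpha'_k\psi_r(y_{r+k})\le\omega|(Ea)_r||(DEb)_r|+M\theta\sum_k|\alpha'_k||y_{r+k}-y_r|^2.$$

The last terms sum over $r$ to at most $M\delta B_T=\mu B_T/256$.

By item 3 and (9),

$$\omega\|Ea\|\|DEb\|\le\frac{2\omega}\theta\|DEa\|\|DEb\|\le\frac18\|DEu\|^2.$$

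In both settings we conclude that

$$\mathcal C\le\frac18\|DEu\|^2+\frac{c_1^2\tau}\theta A_T+\frac\mu{256}B_T.\tag{18}$$

#### A.2.5 The two ends of the trajectory

For $r\le0$ we have $|z_r-z_{r+k}|\le(r+k)_+U_T$. For $r>T$ we have $|z_r-z_{r-k}|\le(T-r+k)_+U_T$. Summing over $r$, and using item 1 and $\mathcal R_T\le2U_T$, gives

$$\begin{aligned}\mathcal B&\le\mathcal R_0U_T\sum_{k\ge1}w_k\frac{k(k+1)}2+\mathcal R_TU_T\sum_{k\ge2}w_{-k}\frac{k(k-1)}2\\&\le2\mathcal R_0U_T+\delta U_T^2.\end{aligned}\tag{19}$$

Insert (15), (18) and (19) into (14). With (9) and $M\le\frac14$, this yields

$$\frac18\|DEu\|^2+\frac\mu8B_T\le\frac\mu{48}A_T+2\mathcal R_0U_T+\delta U_T^2.$$

Finally, $(Du)_{T+1}=-u_T$ because the trajectory is frozen. Item 3 gives $|u_T|\le\|DEu\|+\delta U_T$, and so $\|DEu\|^2\ge Q_T/2-\delta^2U_T^2$. Since $\delta+\delta^2/8\le1/128$, Lemma 2 follows. ∎

### A.3 Proof of Theorem 1

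Substitute Lemma 1 into Lemma 2 and use $2\mathcal R_0U_T\le128\mathcal R_0^2+U_T^2/128$. With $\Lambda=\mu\Delta/24+129\mathcal R_0^2$, we get

$$\frac{Q_T}{24}+\frac\mu{16}B_T\le\Lambda+\frac{U_T^2}{64}\qquad\text{for every }T\ge1.$$

Applying this at an index where the maximum defining $U_T$ is attained gives $U_T^2\le64\Lambda$. Applying it at $T$ then gives $\mu B_T\le32\Lambda$. By Lemma 1,

$$A_T+B_T\le2\Delta+\mathcal R_0^2+\frac{192\Lambda}\mu\le10\Delta+\frac{25000\,\mathcal R_0^2}\mu.$$

Since $\mathcal R_r^2\le4Q_r$, letting $T\to\infty$ proves (5).

The stated stepsizes satisfy (4), because $K\ge\chi$, $\nu L/(\rho\gamma)=4\nu LK$ and $\nu^2\rho L_g^2\le\nu LK/4$. They also give $\mathcal E_r\le\beta\mathcal R_r^2$ and $\mathcal R_0^2/(\rho\gamma)\le\mathcal E_0/L$. This proves the first bound in (6). The second follows because $\max\{1,\gamma/L\}\,\mathcal E_r>\epsilon$ for $1\le r<T(\epsilon)$. ∎

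### A.4 Remaining claims

We return to the original variables.

**Bounded dual iterates.** Suppose $\|X\|\le\sigma_X$ on $\mathcal X$ in (1), and let $\bar Y$ maximize $F(X^0,\cdot)$. For $\rho\le1/L_Y$, the dual step satisfies

$$\|Y^{r+1}-\bar Y\|\le(1-\rho\gamma)\|Y^r-\bar Y\|+2\rho L_g\sigma_X.$$

Hence $\sigma_Y=\|\bar Y\|+\max\{\|Y^0-\bar Y\|,\,2L_g\sigma_X/\gamma\}$ bounds all dual iterates, independently of the stepsizes. If $\mathcal Y$ is bounded, one may use $\sup_{Y\in\mathcal Y}\|Y\|$ instead, which does not depend on $\gamma$.

**Moreau gradient.** Let $t=\|\hat X-X^r\|$. Then

$$F(X^r,Y^r)+\frac{R_Y^2}{2\gamma}\ge\Phi(X^r)\ge F(\hat X,Y^r)+Lt^2\ge F(X^r,Y^r)-R_Xt+\frac L2t^2.$$

It follows that $L^2t^2\le(L/\gamma)R_Y^2+2R_X^2+L^2t^2/2$, and so $(2Lt)^2\le16\mathcal E_r$.

**Remark 2.** The function $f+L\|X-X^0\|^2$ satisfies (A) with constant $3L$ and is $L$-strongly convex in $X$. Run (3) on it with the stepsizes of Theorem 1, and mark its residuals with a tilde.

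By strong convexity, its gap $\Delta$ at any iterate is at most $\tilde R_X^2/(2L)$. Theorem 1, started at iterate $r$, therefore gives $\sum_{j>r}\tilde{\mathcal E}_j\le C'K\tilde{\mathcal E}_r$ for an absolute constant $C'$. These tail sums shrink by the factor $C'K/(1+C'K)$ at each step. After $\mathcal O(K\log(2+K\mathcal E_0/\epsilon))$ steps we reach a point $(X,Y)$ with $\tilde{\mathcal E}\le\epsilon$.

At this point, strong concavity and strong convexity give

$$\Phi^*-\frac\epsilon{2L}\le F(X,Y)\le\Phi(X^0)+\frac\epsilon{2L}-L\|X-X^0\|^2.$$

Moreover, $\mathcal E(X,Y)\le2\epsilon+8L^2\|X-X^0\|^2$. The new starting point thus has $L\Delta+\mathcal E=\mathcal O(L(\Phi(X^0)-\Phi^*)+\epsilon)$, and (6) completes the proof.

## B Analysis of the examples

### B.1 Proof of Theorem 2

Use the rescaled variables of Appendix A, in which $\omega^2=\kappa\tau\mu$. Take $\mathcal X=[-1,1]$ and $\mathcal Y=\mathbb R$.

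If $M\ge2$, the instance $f=-My^2/2$ never decreases $|y|$. Both methods therefore need $M<2$, and hence $\mu<2$.

Next consider $f=-\frac c2x^2+vxy-\frac\mu2y^2$, which is allowed whenever $|c|\le\tau$ and $|v|\le\omega$. Near the origin, (3) is a linear map with determinant $(1+c)(1-\mu)$ and trace $2+c-\mu-v^2$. There are three cases.

- If $\omega^2\ge4$, take $c=0$ and $v^2=4-2\mu$. The map has eigenvalue $-1$.
- If $\tau\ge4\mu$ and $\mu>\frac12$, take $c=-2$ and $v=0$. The map again has eigenvalue $-1$.
- If $\tau\ge4\mu$ and $\mu\le\frac12$, take $c=\mu/(1-\mu)\le\tau$ and $v^2=2c\mu\le\omega^2$. The determinant is $1$ and the trace is $2-c\mu\in(-2,2)$, so the map is conjugate to a nontrivial rotation.

In each case there is a small orbit that never meets the constraint and whose closure contains no fixed point. The zeros of the continuous map $\nabla\mathcal L$ are fixed points, so $\|\nabla\mathcal L\|$ stays bounded away from zero on this orbit.

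Admissibility thus forces $\omega^2<4$ and $\tau<4\mu$, which are the stated conditions. They imply $\beta>L\chi/8$ and $\beta>L\sqrt\kappa/4$, and hence $\beta>L(\chi+\sqrt\kappa)/12$.

For simultaneous updates with $\omega^2\ge\mu$, take $c=0$ and $v^2=\mu$. The determinant is $1$ and the trace is $2-\mu$, so the map is again conjugate to a rotation. Admissibility forces $\omega^2<\mu$, that is, $\beta>\kappa L$.

Finally, in the original variables, take $f=-\sqrt{2\epsilon}\,X-\frac\gamma2Y^2$ on $\mathcal X=[0,\Delta/\sqrt{2\epsilon}]$, starting at zero. Until the boundary is reached, each step has length $\sqrt{2\epsilon}/\beta$. We have $\|\nabla\mathcal L\|^2=2\epsilon$ as long as $X\le(\Delta-2\epsilon)/\sqrt{2\epsilon}$. Hence $T(\epsilon)\ge\beta(\Delta-2\epsilon)/(2\epsilon)\ge\beta\Delta/(4\epsilon)$. ∎

### B.2 Proof of Theorem 3

Let $N=\lceil2\sqrt\kappa\rceil$ and $n=N\lfloor H/(700\epsilon)\rfloor\ge4N$. Define $s>0$ by $NL^2s^2=700\epsilon$. Subscripts now denote coordinates, with the convention $X_0=0$. On $\mathcal X=[0,s]^n$ and $\mathcal Y=\mathbb R^n$, take

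$$f=-\frac L2\|X\|^2-Ls\sum_{i=1}^NX_i+\frac{L_g}2\sum_{i=1}^n(X_i-X_{i-1})Y_i-\frac\gamma2\|Y\|^2.$$

This instance has the required constants. We have $\Phi(0)=0$, $\Phi^*\ge-Ls^2(n/2+N)$ and $\mathcal E(0,0)=NL^2s^2$. Therefore $L(\Phi(0)-\Phi^*)+\mathcal E(0,0)\le nL^2s^2\le H$.

After $t$ gradient evaluations, a zero-respecting method can use only the first $N+t$ coordinates of each variable. Since $n-2N\ge n/2\ge\sqrt\kappa H/(1400\epsilon)$, it suffices to show that $\mathcal E>\epsilon$ whenever $X_i=0$ for all $i>n-N$.

Put $e=\nabla_Yf$, so that $\|e\|=R_Y$. Eliminating $Y$ gives, for $i<n$,

$$-\partial_{X_i}f=LX_i+Ls\mathbf 1_{i\le N}+\frac{\kappa L}4(X_{i+1}-2X_i+X_{i-1})-\frac{L_g}{2\gamma}(e_{i+1}-e_i).\tag{20}$$

Let $j$ be the last index with $X_j=s$, or $j=0$ if there is none. Then $j+N\le n$. Multiply (20) at $i=j+k$ by $t_k=\sin(\pi k/N)$ and sum over $1\le k<N$. The upper constraints are inactive at these indices, so the left side is at most $\sqrt NR_X$.

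On the right, summation by parts and $X\ge0$ give

$$\sum_kt_k(X_{j+k+1}-2X_{j+k}+X_{j+k-1})\ge t_1X_j-\frac{\pi^2}{N^2}\sum_kt_kX_{j+k},$$

$$\Big|\sum_kt_k(e_{j+k+1}-e_{j+k})\Big|\le\frac\pi{\sqrt N}R_Y.$$

Because $\kappa\pi^2\le4N^2$ and $L_g/\gamma=\sqrt{\kappa L/\gamma}$, we conclude that

$$\sqrt N\Big(R_X+\sqrt{L/\gamma}\,R_Y\Big)\ge\frac{\kappa L}4t_1X_j+Ls\sum_kt_k\mathbf 1_{j+k\le N}.$$

If $j\ge1$, the first term on the right is at least $NLs/18$, since $t_1\ge2/N$ and $\kappa\ge N^2/9$. If $j=0$, the second term is at least $NLs/2$. In either case $\sqrt{2N\mathcal E}\ge NLs/18$, and so $\mathcal E\ge NL^2s^2/648>\epsilon$. ∎
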